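\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\def\real{\mathbb{R}}
\def\bs{\boldsymbol}
\def\mc{\mathcal}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Stability Regions and Travel Restrictions for the\\ SIS Model under Multi-layer Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the threshold of the deterministic SIS model on a multi-layer mobility network can depend on the speeds of the layers. Each class of individuals travels according to its own irreducible Markov chain, and its speed is a factor that multiplies all rates of this chain. We prove a comparison law: if the non-reversible layers are scaled by a common factor $r\le1$, and each reversible layer by a factor between $r^2$ and $1$, then the epidemic growth rate does not decrease. The law extends to random factors that satisfy three moment conditions. We then prove that there is no other law. For two or more layers, any prescribed set of reversible layers, and unrestricted rates and number of patches, a continuous function of the positive speeds is a locally uniform limit of growth rates if and only if it obeys the extended law. This gives an exact criterion for the existence of a network that is endemic on one compact set of speeds and disease-free on another. We deduce that deciding whether the disease can be eradicated by slowing down some layers, within fixed bounds, is NP-hard even if only one layer is non-reversible. Finally, we show that with a latent stage and at least two layers, every continuous function is such a limit.
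\end{abstract}

\section{Introduction}

Restricting travel is a common response to an epidemic, and restrictions rarely affect everyone equally. Commuters, students and freight workers follow different routes and are slowed down by different amounts. Patch models with several mobility classes describe this situation \cite{arino,soriano,AS}. In the model of Abhishek and Srivastava \cite{AS}, each class moves according to a Continuous Time Markov Chain (CTMC), called a layer, and all classes present in a patch take part in one SIS process. They show that the sign of a single eigenvalue, the growth rate, decides between extinction and endemicity, and they give sufficient conditions for stability that involve the mobility network.

In this paper, we ask how the growth rate of this model responds when the layers are sped up or slowed down separately. We find all constraints on this response that hold for networks of every size.

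For one layer, the answer is classical. Karlin's reduction principle \cite{karlin}, in the form given by Altenberg \cite{altenberg}, says that the growth rate is a non-increasing convex function of the speed. Allen et al.\ \cite{allen} conjectured the corresponding monotonicity of the reproduction number of the SIS patch model. It was proved for symmetric mobility in \cite{gao} and in general in \cite{gaodong,cssw}. These results need a diagonal matrix of local growth rates, whereas with several layers, infection couples the classes within each patch. Gao and Dong \cite{gaodong} point out that monotonicity can fail in a different multi-group model \cite{gao} and in an SEIRS model \cite{song}, and they call for further study of the role of model structure. Altenberg \cite{partial} attributes failures of the reduction principle to control over only a part of the mixing. The design of a single mobility layer is studied in \cite{mcvinish}.

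One-parameter results are also known for symmetric operators perturbed by a flow. The principal eigenvalue is monotone in the amplitude of an incompressible drift \cite{liulou}, and in the frequency of a symmetric time-periodic system \cite{lls,liu}. For diffusions, Rey-Bellet and Spiliopoulos \cite{rbs} show that the Donsker--Varadhan rate function is quadratic in the drift amplitude. By duality, this gives convexity of the growth rate in the squared amplitude. These works are the closest precedents of our comparison law. Like them, we use the functional of \cite{dv}; its hyperbolic-cosine form for jump processes is familiar from \cite{kjz}. They do not treat several independently scaled Markov chains, nor the question of which dependences actually occur.

We make four contributions. First, we prove a comparison law for any number of layers, in which reversible and non-reversible layers play different roles. Second, for two or more layers we prove its converse, up to locally uniform approximation and with the number of patches unrestricted. This determines exactly which patterns of stability and instability occur on compact sets of speeds. Third, we apply these results to travel restrictions. We identify time-varying restrictions that cannot eradicate the disease, show that every non-reversible chain is part of a two-layer network in which a restriction does eradicate it, and prove that the associated decision problem is NP-hard. Fourth, we show that with two or more layers no law survives the addition of a latent stage.

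Section~\ref{sec:model} introduces the model with adjustable speeds. Section~\ref{sec:analysis} contains the results, Section~\ref{sec:examples} gives closed-form examples, and Section~\ref{sec:conclusions} concludes. The network constructions are in the Appendix.
\medskip

\noindent{\it Mathematical notation:}
Vector inequalities are entrywise, and $\bs y\gg\bs0$ means that all entries are positive. The largest real part of an eigenvalue of $A$ is $\mu(A)$. A matrix is \emph{Metzler} if its off-diagonal entries are non-negative, \emph{dissipative} if $\bs z^\top A\bs z\le0$ for all real $\bs z$, and \emph{balanced} if it is Metzler with zero row and column sums. We use the following facts about a Metzler matrix $A$ \cite{bp}. If $A$ is irreducible, then $\mu(A)$ is a simple eigenvalue with positive left and right (Perron) eigenvectors, and all other eigenvalues have smaller real part. Passing to a principal submatrix does not increase $\mu$. Finally, $\mu(A)<0$ if and only if $A\bs z\ll\bs0$ for some $\bs z\gg\bs0$.

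\section{SIS Model under Multi-layer Mobility with Adjustable Speeds}\label{sec:model}

A \emph{network} consists of $n$ patches with infection rates $\beta_i$ and recovery rates $\delta_i$, and $m$ classes with sizes $N^\alpha>0$ and CTMC generators $Q^\alpha=(q^\alpha_{ij})$. As in \cite{AS}, all networks satisfy the following.

\begin{assumption}
Each $Q^\alpha$ is irreducible, and $\beta_i>0$, $\delta_i\ge0$ for each patch $i$.
\end{assumption}

Given a vector of \emph{speeds} $\bs c\in\real^m_{>0}$, class $\alpha$ moves with generator $c_\alpha Q^\alpha$. Its stationary population $\bs x^\alpha\gg\bs0$ is defined by $(Q^\alpha)^\top\bs x^\alpha=\bs0$ and $\bs1^\top\bs x^\alpha=N^\alpha$, and does not depend on $\bs c$. Layer $\alpha$ is \emph{reversible} if $x_i^\alpha q^\alpha_{ij}=x_j^\alpha q^\alpha_{ji}$ for all $i,j$.

Let $p_i^\alpha$ be the infected fraction of class $\alpha$ in patch $i$. Put $\bar x_i=\sum_\alpha x_i^\alpha$ and $\bar p_i=\sum_\alpha x_i^\alpha p_i^\alpha/\bar x_i$. At the stationary populations, the model of \cite{AS} is
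\begin{equation}\label{eq:model}
\dot p_i^\alpha=\beta_i\bar p_i(1-p_i^\alpha)-\delta_ip_i^\alpha
+c_\alpha\sum_{j\ne i}q^\alpha_{ji}\frac{x_j^\alpha}{x_i^\alpha}(p_j^\alpha-p_i^\alpha).
\end{equation}
Its Jacobian at $\bs p=\bs0$ is the irreducible Metzler matrix
\[
J(\bs c)=BF-D-L(\bs c).
\]
Here $B$ and $D$ multiply $p_i^\alpha$ by $\beta_i$ and $\delta_i$, and $(F\bs p)_i^\alpha=\bar p_i$. The matrix $-L(\bs c)$ is block diagonal with blocks $c_\alpha(X^\alpha)^{-1}(Q^\alpha)^\top X^\alpha$, where $X^\alpha=\diag(\bs x^\alpha)$.

The \emph{growth rate} is $\lambda(\bs c)=\mu(J(\bs c))$. By \cite[Theorem 1]{AS}, the disease-free equilibrium is globally asymptotically stable if $\lambda(\bs c)\le0$, and an endemic equilibrium attracts all nonzero initial conditions if $\lambda(\bs c)>0$. We call the network \emph{disease-free} or \emph{endemic} at $\bs c$ accordingly.

\begin{proposition}[\bit{Symmetric--dissipative splitting}]\label{prop:split}
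Let $X$ be the diagonal matrix with entries $x_i^\alpha$. Then
\[
X^{1/2}J(\bs c)X^{-1/2}=S+\sum_{\alpha=1}^mc_\alpha G_\alpha,
\]
where $S$ is symmetric and Metzler, and each $G_\alpha$ is dissipative and Metzler. If layer $\alpha$ is reversible, then $G_\alpha$ is symmetric.
\end{proposition}

\begin{proof}
The entry of $X^{1/2}BFX^{-1/2}$ that links classes $\alpha$ and $\alpha'$ in patch $i$ is $\beta_i(x_i^\alpha x_i^{\alpha'})^{1/2}/\bar x_i$, and entries linking different patches vanish. Subtracting $D$ gives $S$. The only nonzero block of $G_\alpha$ is $(X^\alpha)^{-1/2}(Q^\alpha)^\top(X^\alpha)^{1/2}$. It is Metzler, and it is symmetric for a reversible layer. For $\bs z=X^{1/2}\bs p$, stationarity gives
$\bs z^\top G_\alpha\bs z=-\frac12\sum_{i\ne j}x_i^\alpha q_{ij}^\alpha(p_i^\alpha-p_j^\alpha)^2\le0$.
\end{proof}

For comparison, we also consider the SEIR model with the same mobility, in the spirit of \cite{arino}. Newly infected individuals become infectious at a rate $\sigma>0$ that is common to all patches and classes. Linearizing in the exposed and infectious fractions $(\bs e,\bs p)$ gives the \emph{SEIR growth rate}
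\begin{equation}\label{eq:seir}
\mu\begin{pmatrix}-\sigma I-L(\bs c)&BF\\ \sigma I&-D-L(\bs c)\end{pmatrix}.
\end{equation}

\section{Analysis of the Influence of Layer Speeds}\label{sec:analysis}

Fix $\mc R\subset\until m$. An \emph{$\mc R$-network} is a network whose layers in $\mc R$ are reversible; its other layers are arbitrary. For $r>0$ and $\bs d=(d_\alpha)_{\alpha\in\mc R}\gg\bs0$, let $\bs c[r,\bs d]$ be the vector with entries $d_\alpha c_\alpha$ for $\alpha\in\mc R$ and $rc_\alpha$ for $\alpha\notin\mc R$. If $\mc R$ contains all layers, then $r$ plays no role and we set $r=0$. Define the vector
\[
\Phi(r,\bs d)=\big(r^2,\ (d_\alpha)_{\alpha\in\mc R},\ (r^2/d_\alpha)_{\alpha\in\mc R}\big).
\]
A \emph{slowdown} of $\bs c$ is a random vector $\tilde{\bs c}=\bs c[r,\bs d]$, where $(r,\bs d)$ takes finitely many values and $\E\,\Phi(r,\bs d)\le\bs1$. That is,
\begin{equation}\label{eq:moments}
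\E\,r^2\le1,\quad \E\,d_\alpha\le1,\quad \E\,\frac{r^2}{d_\alpha}\le1,\qquad\alpha\in\mc R.
\end{equation}
For deterministic factors, this means $r\le1$ and $r^2\le d_\alpha\le1$. A function $f:\real^m_{>0}\to\real$ obeys the \emph{comparison law} if
\begin{equation}\label{eq:law}
f(\bs c)\le\E f(\tilde{\bs c})
\end{equation}
for every $\bs c$ and every slowdown $\tilde{\bs c}$ of $\bs c$.

We say that $f$ is \emph{attainable} by a family of networks if, for every compact $\mc C\subset\real^m_{>0}$ and every $\epsilon>0$, the growth rate of some network in the family is within $\epsilon$ of $f$ on $\mc C$. The rates and the number of patches may depend on $\mc C$ and $\epsilon$.

\begin{theorem}[\bit{Attainable growth rates}]\label{thm:main}
For every $\mc R\subset\until m$:
\begin{enumerate}
\item the growth rate of every $\mc R$-network obeys the comparison law;
\item if $m\ge2$, a continuous function is attainable by $\mc R$-networks if and only if it obeys the comparison law;
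\item if $m\ge2$, every continuous function is attainable with the SEIR growth rate \eqref{eq:seir}, even by networks whose layers are all reversible.
\end{enumerate}
\end{theorem}

The first statement rests on the following matrix inequality.

\begin{lemma}\label{lem:key}
Let $S_\alpha$, $\alpha\in\{0\}\cup\mc R$, be symmetric Metzler matrices and let $G$ be Metzler. Suppose that $G$ and the $S_\alpha$ with $\alpha\in\mc R$ are dissipative, and that $A=G+\sum_\alpha S_\alpha$ is irreducible. Put $A(r,\bs d)=rG+\sum_\alpha d_\alpha S_\alpha$, with $d_0=1$. Then there are a probability vector $\bs\nu$ and a vector $\bs b\ge\bs0$ such that
\begin{equation}\label{eq:key}
\sum_k\nu_k\frac{(A(r,\bs d)\bs y)_k}{y_k}\ge\mu(A)-\bs b^\top\big(\Phi(r,\bs d)-\bs1\big)
\end{equation}
for all $\bs y\gg\bs0$, $r\ge0$ and $\bs d\gg\bs0$.
\end{lemma}

\begin{proof}
Sums over $\alpha$ include $\alpha=0$. Let $\bs u,\bs v$ be right and left Perron vectors of $A$ with $\bs v^\top\bs u=1$. Set $\nu_k=u_kv_k$ and $w_k=\sqrt{\nu_k}$, and write $u_k=w_ke^{\theta_k}$, so that $v_k=w_ke^{-\theta_k}$. For a vector $\bs\eta$, let $\eta_{kl}=\eta_l-\eta_k$. With $s^\alpha_{kl}=(S_\alpha)_{kl}w_kw_l$, define
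\begin{align*}
\Gamma(\bs\eta)&=\sum_{k,l}G_{kl}w_kw_le^{\eta_{kl}},\\
\Psi_\alpha(\bs\eta)&=\sum_{k,l}s^\alpha_{kl}e^{\eta_{kl}}=\sum_{k,l}s^\alpha_{kl}\cosh\eta_{kl}.
\end{align*}
These functions are convex, because the diagonal terms are constant and the other coefficients are non-negative. For $y_k=w_ke^{\eta_k}$, the left side of \eqref{eq:key} equals $r\Gamma(\bs\eta)+\sum_\alpha d_\alpha\Psi_\alpha(\bs\eta)$.

At $\bs\theta$, the function $\Gamma+\sum_\alpha\Psi_\alpha$ has value $\mu(A)$, and its $k$-th partial derivative is $(\bs v^\top A)_ku_k-v_k(A\bs u)_k=0$. Put
\[
\Lambda_\alpha(\bs\eta)=\nabla\Psi_\alpha(\bs\theta)^\top\bs\eta=\sum_{k,l}s^\alpha_{kl}\eta_{kl}\sinh\theta_{kl},
\]
and let $\kappa_\alpha=\Lambda_\alpha(\bs\theta)\ge0$ and $\kappa=-\Gamma(\bs\theta)-\sum_\alpha\kappa_\alpha$. Since $\Gamma$ lies above its tangent plane at $\bs\theta$,
\begin{equation}\label{eq:tangent}
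\Gamma(\bs\eta)\ge-\kappa-\sum_\alpha\Lambda_\alpha(\bs\eta).
\end{equation}
Taking $\bs\eta=\bs0$ gives $\kappa\ge-\bs w^\top G\bs w\ge0$.

Next, for all real numbers $\eta,\theta,t$,
\begin{equation}\label{eq:scalar}
\cosh\eta-t\eta\sinh\theta\ge\cosh\theta-\tfrac12(1+t^2)\,\theta\sinh\theta.
\end{equation}
This is clear for $\theta=0$. Otherwise let $\omega=\sinh\theta/(2\theta)>0$. Convexity of $z\mapsto\cosh\sqrt z$ gives $\cosh\eta\ge\cosh\theta+\omega(\eta^2-\theta^2)$. Also $t\eta\sinh\theta\le\omega(\eta^2+t^2\theta^2)$. Subtracting proves \eqref{eq:scalar}.

We sum \eqref{eq:scalar} with the weights $s^\alpha_{kl}$; the diagonal terms hold with equality. With $a_\alpha=\kappa_\alpha/2-\Psi_\alpha(\bs\theta)$, this gives
\begin{equation}\label{eq:sym}
\Psi_\alpha(\bs\eta)-t\Lambda_\alpha(\bs\eta)\ge-a_\alpha-\tfrac12\kappa_\alpha t^2.
\end{equation}
Taking $\bs\eta=\bs0$ and $t=0$ shows that $a_\alpha\ge-\bs w^\top S_\alpha\bs w\ge0$ for $\alpha\in\mc R$. Now use \eqref{eq:tangent}, then \eqref{eq:sym} with $t=r/d_\alpha$, and $r\le(1+r^2)/2$:
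\begin{multline*}
r\Gamma(\bs\eta)+\sum_\alpha d_\alpha\Psi_\alpha(\bs\eta)\\
\ge-\frac{\kappa}{2}(1+r^2)-\sum_\alpha\Big(a_\alpha d_\alpha+\frac{\kappa_\alpha}{2}\frac{r^2}{d_\alpha}\Big).
\end{multline*}
Since $d_0=1$, the right side is an affine function of $\Phi(r,\bs d)$ whose linear part has non-positive coefficients. At $\Phi=\bs1$ it equals $\Gamma(\bs\theta)+\sum_\alpha\Psi_\alpha(\bs\theta)=\mu(A)$. This is \eqref{eq:key}.
\end{proof}

For the converse we need building blocks. Let $\bs\xi=(c_\alpha)_{\alpha\notin\mc R}$. We call a function of $\bs c$ \emph{elementary} if it is a constant plus finitely many terms of the forms
\begin{equation}\label{eq:elementary}
-ac_\alpha,\qquad-\ell(\bs\xi)^2,\qquad-\ell(\bs\xi)^2/c_\alpha,
\end{equation}
where $a\ge0$, $\alpha\in\mc R$, and $\ell$ is a linear form.

\begin{lemma}\label{lem:real}
If $m\ge2$, every maximum of finitely many elementary functions is attainable by $\mc R$-networks in which all $x_i^\alpha=1$ and all $\delta_i>0$.
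\end{lemma}

The proof is in Appendix~\ref{app:real}.

\begin{lemma}\label{lem:sep}
Let $f$ be continuous on a compact set $\mc C\subset\real^m_{>0}$, and let $\bs c^*\in\real^m_{>0}$ and $\gamma\in\real$. Suppose that $\E f(\tilde{\bs c})>\gamma$ for every slowdown $\tilde{\bs c}$ of $\bs c^*$ with values in $\mc C$. Then there is an elementary $h$ with $h(\bs c^*)\ge\gamma$ and $h<f$ on $\mc C$.
\end{lemma}

\begin{proof}
The set $\mc K$ of pairs $(r,\bs d)$ with $\bs c^*[r,\bs d]\in\mc C$ is compact. We first find $\bs b\ge\bs0$ such that
\begin{equation}\label{eq:sep}
f(\bs c^*[r,\bs d])>\gamma-\bs b^\top(\Phi(r,\bs d)-\bs1)\quad\text{on }\mc K.
\end{equation}
If $\mc K$ is empty, take $\bs b=\bs0$. Otherwise, add the non-negative orthant to the convex hull of the points $(\Phi(r,\bs d),f(\bs c^*[r,\bs d]))$, $(r,\bs d)\in\mc K$. The result is closed and convex, and by hypothesis it misses $(\bs1,\gamma)$. Strict separation gives $(\bs b,b_*)\ge\bs0$ with $\bs b^\top(\Phi-\bs1)+b_*(f-\gamma)>0$ on $\mc K$. By compactness we may increase $b_*$ slightly, so we may assume $b_*>0$. Dividing by $b_*$ gives \eqref{eq:sep}.

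Let $d_\alpha(\bs c)=c_\alpha/c^*_\alpha$ and $r(\bs c)=\bs\xi^\top\bs\xi^*/\|\bs\xi^*\|^2$, and define
\[
h_k(\bs c)=\gamma-\bs b^\top\big(\Phi(r(\bs c),\bs d(\bs c))-\bs1\big)-k\|\bs\xi-r(\bs c)\bs\xi^*\|^2.
\]
If $\mc R$ contains all layers, set $r(\bs c)=0$ and omit the last term. Each $h_k$ is elementary and $h_k(\bs c^*)\ge\gamma$. The compact sets $\{\bs c\in\mc C: h_k(\bs c)\ge f(\bs c)\}$ decrease with $k$. A point in all of them would have the form $\bs c^*[r,\bs d]$ and would violate \eqref{eq:sep}. Hence one of them is empty.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:main}:}
For (i), apply Lemma~\ref{lem:key} to the splitting of Proposition~\ref{prop:split}, with
\begin{equation}\label{eq:choice}
S_0=S,\quad S_\alpha=c_\alpha G_\alpha\ (\alpha\in\mc R),\quad G=\sum_{\alpha\notin\mc R}c_\alpha G_\alpha.
\end{equation}
Let $\bs y$ be the right Perron vector of $A(r,\bs d)$. Then \eqref{eq:key} reads
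\[
\lambda(\bs c[r,\bs d])\ge\lambda(\bs c)-\bs b^\top(\Phi(r,\bs d)-\bs1),
\]
and taking expectations gives \eqref{eq:law}.

For (ii), necessity follows from (i), because \eqref{eq:law} involves finitely many points and passes to limits. Conversely, let $f$ be continuous and obey the law, let $\mc C$ be compact, and let $\epsilon>0$. For each $\bs c^*\in\mc C$, apply Lemma~\ref{lem:sep} with $\gamma=f(\bs c^*)-\epsilon$. It gives an elementary $h$ with $h<f$ on $\mc C$ and $h>f-2\epsilon$ near $\bs c^*$. Finitely many of these neighborhoods cover $\mc C$. The maximum of the corresponding functions is within $2\epsilon$ of $f$ on $\mc C$, and it is attainable by Lemma~\ref{lem:real}.

Statement (iii) is proved in Appendix~\ref{app:seir}. \hfill$\blacksquare$
\medskip

For the sign of the growth rate, the description is exact.

\begin{corollary}[\bit{Stability regions}]\label{cor:regions}
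Let $m\ge2$ and let $\mc A,\mc B\subset\real^m_{>0}$ be nonempty compact sets. There is an $\mc R$-network that is endemic on $\mc A$ and disease-free on $\mc B$ if and only if no point of $\mc A$ has a slowdown with values in $\mc B$. In particular:
\begin{enumerate}
\item with arbitrary layers, such a network exists if and only if $r\bs c\notin\mc B$ for all $\bs c\in\mc A$ and $r\in(0,1]$;
\item with all layers reversible, it exists if and only if there are no $\bs c\in\mc A$ and $\bs c'$ in the convex hull of $\mc B$ with $\bs c'\le\bs c$;
\item if $\mc R\ne\until m$, a change of speeds from $\bs c$ to $\bs c'$ eradicates the disease in some $\mc R$-network if and only if $\bs c'$ is not of the form $\bs c[r,\bs d]$ with $r\le1$ and $r^2\le d_\alpha\le1$ for all $\alpha\in\mc R$.
\end{enumerate}
\end{corollary}

\begin{proof}
Necessity follows from \eqref{eq:law}. For sufficiency, take $\bs c^*\in\mc A$ and apply Lemma~\ref{lem:sep} with $\mc C=\mc B$, $f=0$ and $\gamma=1$; its hypothesis holds vacuously. We obtain an elementary function that is negative on $\mc B$ and positive near $\bs c^*$. A finite maximum of such functions is negative on $\mc B$ and positive on $\mc A$. Lemma~\ref{lem:real} then gives a network with $\lambda<0$ on $\mc B$ and $\lambda>0$ on $\mc A$. The three special cases are read off from \eqref{eq:moments}.
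\end{proof}

\begin{remark}(\bit{The two extreme cases.})
If all layers are reversible, the law says that $f$ is convex and non-increasing in each speed. If $\mc R=\emptyset$, it says that $\tau\mapsto f(\sqrt\tau\bs c)$ is convex and non-increasing, and it imposes no relation between different rays. Thus the set of endemic speeds is always star-shaped about the origin. On the other hand, every continuous function of the ratios $c_\alpha/c_1$ is attainable. Changing the speed of a single layer can therefore switch stability arbitrarily many times.
\end{remark}

\begin{remark}(\bit{Reproduction number.})
Suppose that some $\delta_i>0$, and let $R_0(\bs c)$ be the spectral radius of $(D+L(\bs c))^{-1}BF$. For $a>0$, we have $R_0(\bs c)>a$ exactly when the network with infection rates $\beta_i/a$ is endemic at $\bs c$ \cite[Appendix]{AS}. Hence no deterministic slowdown lowers $R_0$. In particular, $R_0(r\bs c)$ is non-increasing in $r$, which extends the monotonicity in \cite{gaodong,cssw} to any number of layers.
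\end{remark}

We now turn to control. The stationary populations remain stationary when the speeds vary in time, so \eqref{eq:model} continues to apply.

\begin{theorem}[\bit{Travel restrictions}]\label{thm:control}
For the model \eqref{eq:model}:
\begin{enumerate}
\item let an $\mc R$-network be run at speeds $\bs c[r(t),\bs d(t)]$, where $\Phi(r(t),\bs d(t))$ is measurable and locally bounded and $\limsup_{T\to\infty}\frac1T\int_0^T\Phi\,dt\le\bs1$ entrywise. Then every solution with $\bs p(0)\in(0,1]^{nm}$ satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^T\max_i\beta_i\bar p_i(t)\,dt\ge\lambda(\bs c).
\]
So if the network is endemic at $\bs c$, no such schedule eradicates the disease, even if it is generated by feedback;
\item for every irreducible non-reversible generator $Q^1$, there is a two-layer network with first layer $Q^1$ and a reversible second layer such that $\lambda(1,\frac12)<0<\lambda(1,1)$;
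\item given a network with rational data, with $n$ and $m$ part of the input, it is NP-hard to decide whether it is disease-free at some $\bs c\in[\frac14,1]^m$, even if all layers but one are reversible. If all layers are reversible, the answer is yes exactly when $\lambda(\bs1)\le0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Time-varying speeds:}
The set $(0,1]^{nm}$ is forward invariant, since on its upper faces the vector field does not point outward, and $\dot p_k\ge-Cp_k$ on bounded time intervals. Take $\bs\nu$ and $\bs b$ from Lemma~\ref{lem:key} with the choice \eqref{eq:choice}, and let $V(\bs p)=\sum_k\nu_k\log p_k\le0$. By \eqref{eq:model}, and \eqref{eq:key} with $\bs y=X^{1/2}\bs p$,
\[
\dot V\ge\lambda(\bs c)-\bs b^\top(\Phi-\bs1)-\max_i\beta_i\bar p_i
\]
almost everywhere. Integrate over $[0,T]$, use $V(\bs p(T))\le0$, divide by $T$, and let $T\to\infty$. This proves (i).

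\noindent\textbf{Non-reversible layers:}
Let $\bs\pi$ be the stationary distribution of $Q^1$ and let $M=\diag(\bs\pi)^{-1}(Q^1)^\top\diag(\bs\pi)$. Non-reversibility means $M\ne Q^1$, and it forces $n\ge3$. Since $\bs\pi^\top M=\bs0^\top$, the equation $Q^1\bs g=M\bs f$ has a solution $\bs g$ for each $\bs f\in\real^n$, unique up to an additive constant.

We claim that $(f_i-f_j)(g_i-g_j)<0$ for some $\bs f,i,j$. If not, then for each $i\ne j$ these two linear forms in $\bs f$ are proportional, say $g_i-g_j=\gamma_{ij}(f_i-f_j)$. Summing around triangles shows that all $\gamma_{ij}$ equal one number $\gamma$, so $M=\gamma Q^1$. The two matrices have the same nonzero diagonal, hence $M=Q^1$. This contradiction proves the claim.

Fix such $\bs f,i,j$, and let $\Delta=-\epsilon\diag(M\bs f)$. By first-order perturbation, the right Perron vectors of $M+\Delta$ and $Q^1+\Delta$ can be normalized as
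\[
\bs u=\bs1+\epsilon\bs f+O(\epsilon^2),\qquad\bs v=\bs1+\epsilon\bs g+O(\epsilon^2).
\]
Fix a small $\epsilon>0$ with $(u_i-u_j)(v_i-v_j)<0$. The left Perron vector of $M+\Delta$ is $\diag(\bs\pi)\bs v$. So for any $Q^2$ that is reversible with respect to $\bs\pi$, the derivative of $\mu(M+\Delta+sQ^2)$ at $s=0$ has the sign of
\[
-\sum_{k<l}\pi_kq^2_{kl}(u_k-u_l)(v_k-v_l).
\]
This is positive if $\pi_kq^2_{kl}$ is $1$ on the pair $\{i,j\}$ and small and positive on all other pairs. After scaling $Q^2$ down and adding a multiple of $I$ to $\Delta$, we have
\[
\mu(M+\Delta+\tfrac12Q^2)<0<\mu(M+\Delta+Q^2).
\]
Give both classes the population $\bs\pi$, and set $\beta_k=K+\Delta_{kk}/2$ and $\delta_k=K$. The coefficient of $K$ in $J$ is $F-I$. By Lemma~\ref{lem:avg} of the Appendix, $\lambda(1,c_2)\to\frac12\mu(M+\Delta+c_2Q^2)$ as $K\to\infty$. A large $K$ proves (ii).

The hardness in (iii) is proved in Appendix~\ref{app:np}. The last assertion holds because, with all layers reversible, $\lambda$ is non-increasing in each speed.
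\end{proof}

\section{Illustrations}\label{sec:examples}

We begin with three patches and two classes of equal size. Class 1 moves along $1\to2\to3\to1$ at rate $2$, and class 2 moves at rate $2$ in the opposite direction. Let $\beta_1=\beta_2=K+\frac{13}{16}$, $\beta_3=1$, and all $\delta_i=K$. As $K\to\infty$, Lemma~\ref{lem:avg} gives
\[
\lambda(\bs c)\to\tfrac{13}{16}-c_1-c_2+\sqrt{c_1c_2}.
\]
The limit decreases along every ray. At $c_1=1$, however, it is positive exactly for $\frac1{16}<c_2<\frac9{16}$. For large $K$, speeding up class 2 thus takes the network from disease-free to endemic and back. Class 1 flushes the infection through the two high-risk patches, and a moderate counterflow carries it back upstream.

The second example concerns the exponent in $r^2\le d_\alpha$. Let $m=2$ and $\mc R=\{2\}$, and suppose that the speed of layer 1 is halved. Multiplying the speed of layer 2 by any factor in $[\frac14,1]$ then cannot eradicate the disease in any $\mc R$-network. The factor $\frac15$ can. Indeed, the elementary function $\frac{11}{10}-c_1^2/c_2$ equals $\frac1{10}$ at $(1,1)$ and $-\frac3{20}$ at $(\frac12,\frac15)$.

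Finally, the mean of $r^2$ in Theorem~\ref{thm:control}(i) cannot be replaced by the mean of $r$. Let $m=2$ and $\mc R=\emptyset$. Choose a network whose growth rate is within $\frac12$ of $1-c_1^2/4$ at the points $r\bs1$, $r\in\{\frac12,1,16\}$. It is endemic at $\bs1$. Use $r=16$ during a fraction $\frac1{32}$ of each period and $r=\frac12$ otherwise. The mean of $r$ is $\frac{63}{64}$, while the mean of $\lambda(r\bs1)$ is below $-\frac12$. We have $\dot{\bs p}\le J(r\bs1)\bs p$ and $\|e^{tJ(r\bs1)}\|\le Ce^{t\lambda(r\bs1)}$, so the disease dies out if the period is long enough.

\section{Conclusions}\label{sec:conclusions}

For the SIS model with two or more mobility layers, one comparison law describes, up to approximation, every possible dependence of the growth rate on the layer speeds. With reversible layers, slowing down never lowers the growth rate. One non-reversible layer is enough for selective restrictions to succeed in some networks, and for the existence of a successful restriction to be NP-hard to decide. With a latent stage, no constraint remains.

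These results concern the deterministic model, and restrictions that rescale whole layers and so preserve the stationary populations. Our constructions use many patches and widely separated rates. We have not determined which further constraints hold when the number of patches or the range of the rates is bounded.

\appendix

\subsection{Proof of Lemma~\ref{lem:real}: Construction of networks}\label{app:real}

We use a standard singular perturbation fact (cf.\ \cite{kko}), whose proof we include.

\begin{lemma}[\bit{Averaging}]\label{lem:avg}
Let the square matrices $A(\bs c)$ and $H(\bs c)$ be continuous on a compact set. Let $U,W$ be fixed matrices with $W^\top U=I$, $H(\bs c)U=0$ and $W^\top H(\bs c)=0$. Suppose that the restriction of $H(\bs c)$ to $\ker W^\top$ is Hurwitz. Then $\mu(A+KH)\to\mu(W^\top AU)$ uniformly as $K\to\infty$.
\end{lemma}

\begin{proof}
It suffices to consider sequences along which $K\to\infty$ and $\bs c$ converges. In a basis adapted to $\operatorname{ran}U\oplus\ker W^\top$, we have $H=\diag(0,H_2)$ and $A_{11}=W^\top AU$. Fix a half-plane $\operatorname{Re}z\ge-a$ whose interior contains the spectra of all $A_{11}(\bs c)$. Since $H_2$ is Hurwitz, $R_K(z)=(zI-A_{22}-KH_2)^{-1}$ exists for large $K$ and is $O(1/K)$, uniformly on this half-plane. The eigenvalues of $A+KH$ there are the zeros of $\det(zI-A_{11}-A_{12}R_K(z)A_{21})$. These zeros are bounded, and by Hurwitz's theorem they converge to the eigenvalues of the limit of $A_{11}$.
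\end{proof}

Call $\mu(S+\sum_\alpha c_\alpha G_\alpha)$ a \emph{pencil function} if $S$ is any symmetric Metzler matrix, each $G_\alpha$ is balanced, and $G_\alpha$ is symmetric for $\alpha\in\mc R$. Let $\mc P$ be the set of locally uniform limits of pencil functions.
\smallskip

\noindent\textbf{Step 1: $\mc P$ contains all finite maxima of elementary functions.}
Direct sums show that $\mc P$ is closed under maxima. Kronecker sums $A\otimes I+I\otimes A'$ show that it is closed under addition. It contains the constants, so it remains to obtain the terms \eqref{eq:elementary}.

We may allow each Metzler matrix $G_\alpha$ to have non-positive row and column sums. To see this, replace $G_\alpha$ and $S$ by
\[
\begin{pmatrix}G_\alpha&-G_\alpha\bs1\\-\bs1^\top G_\alpha&\bs1^\top G_\alpha\bs1\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}S&\bs0\\\bs0^\top&-K\end{pmatrix}.
\]
The first matrix is balanced, and it is symmetric if $G_\alpha$ is. Lemma~\ref{lem:avg} recovers the original function as $K\to\infty$. In particular, $1\times1$ matrices give $-ac_\alpha\in\mc P$ for $a\ge0$.

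Now let $\zeta$ be either $1$ or $c_\alpha$ with $\alpha\in\mc R$. Write $\ell=\ell_+-\ell_-$, where the forms $\ell_\pm$ have non-negative coefficients. Let $Z$ be the $N\times N$ nilpotent shift. For $k>0$, the matrix
\[
k^2\zeta(Z+Z^\top-2I)+2k\ell_+(\bs\xi)(Z-I)+2k\ell_-(\bs\xi)(Z^\top-I)
\]
has the allowed form. It is tridiagonal and Toeplitz, with off-diagonal entries $a_\pm=k^2\zeta+2k\ell_\pm(\bs\xi)$, so its largest eigenvalue is
\[
-a_+-a_-+2\sqrt{a_+a_-}\cos\frac{\pi}{N+1}.
\]
As $N\to\infty$, this tends to $-(\sqrt{a_+}-\sqrt{a_-})^2$. Since $\sqrt{a_\pm}=k\sqrt\zeta+\ell_\pm/\sqrt\zeta+O(1/k)$ locally uniformly, letting $k\to\infty$ gives $-\ell^2/\zeta\in\mc P$.
\smallskip

\noindent\textbf{Step 2: Every pencil function is attainable.}
Let the matrices be $N\times N$. Taking the direct sum of two copies if necessary, assume $N\ge2$. Put $\Pi=\frac1N\bs1\bs1^\top-I$. By adding small multiples of $\Pi$, we may assume that all off-diagonal entries of $S$ and of each $G_\alpha$ are positive.

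The patches are the cells $(i,j)$ of an $N\times N$ grid. Class 1 mixes rapidly along rows, and the other classes along columns:
\begin{align*}
(Q^1)^\top&=m\,G_1\otimes I+K\,I\otimes\Pi,\\
(Q^\alpha)^\top&=m\,I\otimes G_\alpha+K\,\Pi\otimes I,\qquad\alpha\ge2.
\end{align*}
These generators are irreducible and balanced, and they are symmetric for $\alpha\in\mc R$. We give each class population $1$ in each patch, so that $F$ averages over the classes. For $i\ne j$, set
\begin{gather*}
\beta_{ij}=b_{ij}:=\frac{m^2N}{2(m-1)}S_{ij},\qquad\delta_{ij}=1,\\
\beta_{ii}=K+b_{ii},\qquad\delta_{ii}=K+1,
\end{gather*}
with real numbers $b_{ii}$ chosen below. All these rates are positive for large $K$.

Write $J(\bs c)=A(\bs c)+KH(\bs c)$. The matrix $H(\bs c)$ is the sum of the rapid mixing terms and of $F-I$ on the diagonal cells. Each summand is symmetric and negative semidefinite. Their common kernel is the range of the matrix $E$ defined by
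\[
(E\bs y)^1_{ij}=y_i,\qquad(E\bs y)^\alpha_{ij}=y_j\quad(\alpha\ge2).
\]
Since $E^\top E=mNI$, Lemma~\ref{lem:avg} applies with $U=E$ and $W=E/(mN)$.

The mobility terms of $A(\bs c)$ contribute $\sum_\alpha c_\alpha G_\alpha$ to $W^\top AU$. The infection and recovery terms contribute the symmetric matrix with quadratic form
\[
\frac1{m^2N}\sum_{i,j}b_{ij}\big(y_i+(m-1)y_j\big)^2-\|\bs y\|^2.
\]
Its off-diagonal entries are $(m-1)(b_{ij}+b_{ji})/(m^2N)=S_{ij}$. The number $b_{ii}$ adds $b_{ii}/N$ to the $i$-th diagonal entry and affects no other entry. We choose it so that this entry is $S_{ii}$. Then $\lambda(\bs c)\to\mu(S+\sum_\alpha c_\alpha G_\alpha)$ locally uniformly as $K\to\infty$. Together with Step 1, this proves the lemma. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}(iii): A latent stage}\label{app:seir}

Let $S$ be symmetric and Metzler, let all $G_\alpha$ be symmetric and balanced, and let $T=\diag(t_i)$ with $t_i>1$. We first show that
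\begin{equation}\label{eq:weighted}
\mu\Big(ST^{-1}+\sum_\alpha c_\alpha G_\alpha\Big)
\end{equation}
is attainable. Use the grid of Step 2, with the same $b_{ij}$ and $b_{ii}$, but with a separate parameter $K'$ in place of $K$ in the generators. Set
\begin{gather*}
\sigma=K,\qquad\beta_{ii}=KN(t_i-1)+b_{ii},\\
\delta_{ii}=KN(t_i-1)+1.
\end{gather*}
We apply Lemma~\ref{lem:avg} twice. The limit $K'\to\infty$ averages class 1 over each row and the other classes over each column. It leaves variables $(\bs e_i,\bs p_i)\in\real^m\times\real^m$ for $i\in\until N$. In the reduced matrix, the coefficient of $K$ acts separately for each $i$, by
\[
(\bs e_i,\bs p_i)\mapsto\Big(\tfrac{t_i-1}{m}\bs1\bs1^\top\bs p_i-\bs e_i,\ \ \bs e_i-(t_i-1)\bs p_i\Big).
\]
This is an irreducible Metzler matrix with zero column sums and right null vector $((t_i-1)\bs1,\bs1)$. So the lemma applies again as $K\to\infty$. The two reductions compose to
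\begin{gather*}
U\bs y=\big(E(I-T^{-1})\bs y,\ ET^{-1}\bs y\big),\\
W^\top(\bs e,\bs p)=\tfrac1{mN}E^\top(\bs e+\bs p).
\end{gather*}
The remaining mobility terms act on $\bs e+\bs p=E\bs y$, and the remaining infection and recovery terms act on $\bs p=ET^{-1}\bs y$. The computation in Step 2 therefore gives \eqref{eq:weighted}.

Let $\mc P'$ be the set of locally uniform limits of the functions \eqref{eq:weighted}. It is closed under maxima and positive multiples. It is closed under addition as well, because the Kronecker sum of $S_1T_1^{-1}$ and $S_2T_2^{-1}$ equals $(S_1\otimes T_2+T_1\otimes S_2)(T_1\otimes T_2)^{-1}$. Taking $T=2I$ and using Step 1, we see that $\mc P'$ contains the constants and each $-c_\alpha$.

Now take $Y=\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$, $T=\diag(2,8)$, $S=kT^{1/2}YT^{1/2}$ and $G_\alpha=4gY$, with $k,g>0$ and zero matrices for the other layers. Conjugating by $T^{1/2}$ shows that \eqref{eq:weighted} equals
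\[
\sqrt{(k+5gc_\alpha)^2-9g^2c_\alpha^2}-k-4gc_\alpha.
\]
For $g=1$ and $k\to\infty$, this tends to $c_\alpha$. For $k=9g^2/2$ and $g\to\infty$, it equals $gc_\alpha-c_\alpha^2+O(1/g)$. Hence $\mc P'$ contains $c_\alpha$ and $-c_\alpha^2$, and therefore all functions $a-k\|\bs c-\bs c^*\|^2$ with $k>0$.

Let $f$ be continuous, let $\mc C$ be compact, and let $\epsilon>0$. For each $\bs c^*\in\mc C$ and large $k$, the function $f(\bs c^*)-\epsilon-k\|\bs c-\bs c^*\|^2$ lies below $f$ on $\mc C$ and above $f-2\epsilon$ near $\bs c^*$. A finite maximum of these functions is within $2\epsilon$ of $f$ on $\mc C$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:control}(iii): NP-hardness}\label{app:np}

We reduce from 3-SAT with three distinct variables in each clause \cite{gj}. There is one reversible layer for each variable, and one further layer, numbered $0$. A variable is read as true when the speed of its layer exceeds $\frac12$.
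\smallskip

\noindent\textbf{Clause networks:}
For each pattern $\bs s\in\{\pm1\}^3$ of signs of literals, let
\[
\mc A_s=\big\{\bs c\in\{1\}\times[\tfrac14,1]^3:\ s_a(c_a-\tfrac12)\le0,\ a=1,2,3\big\},
\]
and let $\mc B_s=(\{1\}\times\{\frac14,1\}^3)\setminus\mc A_s$. Take $\mc R=\{1,2,3\}$. A slowdown of a point of $\mc A_s$ with values in $\mc B_s$ would have $r=1$. Then \eqref{eq:moments} gives $\E(d_a+1/d_a)\le2$, so all $d_a=1$. This is impossible, since the two sets are disjoint.

The proof of Corollary~\ref{cor:regions} therefore gives a four-layer $\mc R$-network with unit populations and positive recovery rates, whose growth rate $\lambda_s$ is positive on $\mc A_s$ and negative on $\mc B_s$. Rational matrices are dense among balanced matrices, and among symmetric balanced matrices, so we may take its data rational.

Fix these eight networks once and for all. The constants below depend only on them. There is $\gamma>0$ with $\lambda_s\ge\gamma$ on $\mc A_s$ for all $\bs s$. By Theorem~\ref{thm:main}(i), this bound persists when $c_0$ is lowered.
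\smallskip

\noindent\textbf{The reduction:}
Given a formula, take a disjoint copy of the appropriate network for each clause. In the patches of that copy, call layer $0$ and the layers of its three variables \emph{active}. Let $x_i^\alpha=1$ if $\alpha$ is active in patch $i$, and $x_i^\alpha=\epsilon\le1$ otherwise. Keep the transition rates of the active layers inside each copy, and add $\epsilon^2/x_i^\alpha$ to $q^\alpha_{ij}$ for all $\alpha$ and all $i\ne j$. The added flows are symmetric. So each layer is irreducible with stationary population $\bs x^\alpha$, and all layers except $0$ are reversible.

Let $J_\epsilon(\bs c)$ be the Jacobian and $J_0(\bs c)$ its limit as $\epsilon\to0$. On the box of speeds,
\begin{equation}\label{eq:pert}
\|J_\epsilon-J_0\|_\infty\le C(n+m)\epsilon.
\end{equation}
The active rows of $J_0$ are those of the clause networks. An inactive row $(\alpha,i)$ has $-\delta_i$ on the diagonal, $\beta_i/4$ at the four active classes of patch $i$, and zeros elsewhere.

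Suppose that the formula is satisfiable. Set $c_0=1$, and give speed $1$ to the true variables and $\frac14$ to the false ones. Each clause network is then evaluated at a point of its set $\mc B_s$, so its Jacobian is one of finitely many Hurwitz Metzler matrices. Hence there is $\bs z$ with $\bs0\ll\bs z\le C'\bs1$ and $J_0\bs z\le-\bs1$. We choose its active entries clause by clause, and then its inactive entries using $\delta_i>0$. If $CC'(n+m)\epsilon<1$, then \eqref{eq:pert} gives $J_\epsilon\bs z\ll\bs0$, and so $\lambda(\bs c)<0$.

Suppose that the formula is unsatisfiable, and let $\bs c$ be any point of the box. The assignment read from $\bs c$ violates some clause, so the network of that clause has growth rate at least $\gamma$. Its Jacobian has bounded size and entries, and the corresponding principal submatrix of $J_\epsilon$ differs from it by at most $C(n+m)\epsilon$. The function $\mu$ is uniformly continuous on bounded sets of matrices of bounded size. So if $(n+m)\epsilon$ is below a constant, this submatrix has positive $\mu$, and hence $\lambda(\bs c)>0$.

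Both requirements hold for $\epsilon=1/(C''(n+m))$ with a fixed integer $C''$. The network can then be written down in polynomial time, and it is disease-free somewhere in the box exactly when the formula is satisfiable. \hfill$\blacksquare$

\end{document}
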